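\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\sP}{\mathsf P}
\newcommand{\fa}{\mathfrak a}
\newcommand{\nn}[1]{[\![#1]\!]}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Robust Stackelberg controllability for a semilinear heat equation with an arbitrary follower cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
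\maketitle

\begin{abstract}
We study the robust Stackelberg null controllability of a semilinear heat equation in dimension $N\le 6$. The nonlinearity vanishes at zero and has bounded first and second derivatives, the region of the leader meets the observation region, and the target decays exponentially at the final time. The known result asks for large weights on both the follower and the disturbance. We allow every positive weight on the follower and every weight on the disturbance above an explicit threshold. For data of any size, we construct a leader control for which the game, in general nonconvex, has a unique global saddle point whose state vanishes at the final time. The threshold cannot be lowered if the nonlinearity is convex or concave. The leader acts by creating large and fast oscillations, which average out the curvature of the nonlinearity.
\end{abstract}

\section{Introduction}

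Fix $T>0$ and a bounded connected open set $\Omega\subset\R^N$ of class $C^2$, and write $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$. Given a nonempty open set $\omega\subset\Omega$ and a measurable set $\cO\subset\Omega$, we study the system
\begin{equation}\label{state}
\begin{cases}
y_t-\Delta y+f(y)=h\chi_\omega+v\chi_{\cO}+\psi\quad\text{in }Q,\\
y=0\quad\text{on }\Sigma,\qquad y(\cdot,0)=y_0\quad\text{in }\Omega,
\end{cases}
\end{equation}
where $y_0\in L^2(\Omega)$ and
\begin{equation}\label{hypf}
f\in C^2(\R),\qquad f(0)=0,\qquad |f'|+|f''|\le L.
\end{equation}
The function $\psi$ is a disturbance. The two controls have separate tasks:
\begin{enumerate}
\item the \emph{follower} $v$ keeps $y$ close to a target $y_d$ against the worst $\psi$;
\item the \emph{leader} $h$ anticipates this reaction and must obtain $y(\cdot,T)=0$.
\end{enumerate}

This problem was introduced by Hern\'andez-Santamar\'{\i}a and de Teresa \cite{HT}. It joins the hierarchic control of Lions \cite{Lions}, in the exact form due to Araruna, Fern\'andez-Cara and Santos \cite{AFS}, with the robust control of \cite{BTZ}. It has since been studied for boundary controls \cite{HP}, for the Navier--Stokes and Kuramoto--Sivashinsky equations \cite{MT,MB}, and for a linear stochastic fourth order equation \cite{EOR}. In these works on exact hierarchic control, the follower and the disturbance are heavily penalized, so that they perturb the system only slightly.

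For a nonlinear equation there is a serious reason for this restriction. Tracking functionals are then nonconvex for suitable targets, and they can have several global minimizers \cite{Pighin,CH}. Controlling the first order optimality system is therefore not enough, since the follower need not play the critical point that the leader has in mind. We show that the leader can remove this obstruction, however cheap the follower is and however large the data are.

\subsection{The control problem}

Let $\cO_d\subset\Omega$ be a nonempty open set, $y_d\in L^2(\cO_d\times(0,T))$ and $\ell,\gamma>0$. The follower minimizes, and the disturbance maximizes,
\[
J_r(v,\psi;h)=\frac12\iint_{\cO_d\times(0,T)}|y-y_d|^2+\frac{\ell^2}2\iint_{\cO\times(0,T)}|v|^2-\frac{\gamma^2}2\iint_Q|\psi|^2 .
\]

\begin{definition}
A pair $(\bar v,\bar\psi)\in L^2(\cO\times(0,T))\times L^2(Q)$ is a saddle point associated with $h$ if
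\[
J_r(\bar v,\psi;h)\le J_r(\bar v,\bar\psi;h)\le J_r(v,\bar\psi;h)\qquad\text{for all }(v,\psi)\in L^2(\cO\times(0,T))\times L^2(Q).
\]
\end{definition}

Put $a_0=\inf f'$, and let $w_\psi$ solve $w_t-\Delta w+a_0w=\psi$ with zero initial and boundary data. Our threshold is
\[
\gamma_*=\sup\big\{\|w_\psi\|_{L^2(\cO_d\times(0,T))}:\ \|\psi\|_{L^2(Q)}=1\big\}.
\]
It satisfies $0<\gamma_*\le\int_0^Te^{-(\lambda_1+a_0)t}\,dt$, where $\lambda_1$ is the first Dirichlet eigenvalue of $\Omega$.

\subsection{Main results}

\begin{theorem}\label{main}
Assume \eqref{hypf}, $N\le6$ and $\omega\cap\cO_d\ne\emptyset$. For every $\ell_0>0$ there is $K>0$ with the following property. Let $\ell\ge\ell_0$, $\gamma>\gamma_*$ and $y_0\in L^2(\Omega)$, and let $y_d$ satisfy
\begin{equation}\label{target}
\iint_{\cO_d\times(0,T)}\rho^2|y_d|^2<\infty,\qquad \rho(t)=e^{K/(T-t)}.
\end{equation}
Then there is $h\in L^2(\omega\times(0,T))$ that has exactly one associated saddle point $(\bar v,\bar\psi)$, and the solution of \eqref{state} given by $(h,\bar v,\bar\psi)$ satisfies $y(\cdot,T)=0$.
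\end{theorem}

The main theorem of \cite{HT} has the same assumptions on $f$, $N$ and $\omega\cap\cO_d$, a condition of the type \eqref{target}, and the same conclusion, but it requires $\ell$ and $\gamma$ to be sufficiently large. Here $\ell_0$ is arbitrary. The next result shows that the remaining threshold is the right one.

\begin{theorem}\label{sharp}
Assume \eqref{hypf} and that $f(s)/s\to a_0$ as $s\to+\infty$ or as $s\to-\infty$. This holds, in particular, if $f$ is convex or concave. If $\gamma<\gamma_*$, then no leader control has an associated saddle point, whatever $\ell$, $y_0$ and $y_d$ are.
\end{theorem}

\begin{remark}
\begin{itemize}
\item We do not use the existence result for saddle points in Section 2.1 of the arXiv version of \cite{HT}. The second derivative of the cost computed there contains the term $\iint(y-y_d)y''$. The estimate proved for $y''$ bounds it only up to a factor $\|y-y_d\|_{L^2}$, so that argument, as written, does not give thresholds independent of the data and the controls. Our proof thus also supplies the uniformity in the data for large $\ell$ and $\gamma$.
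\item The saddle point is obtained for the leader that we construct, and we claim nothing for other leaders. Our $h$ may be very large; we neither estimate nor minimize its norm. The case $\gamma=\gamma_*$ is not treated.
\item The proof applies without disturbance, by deleting the terms that contain $\gamma$. Under the other assumptions of Theorem \ref{main}, it gives a leader for which $J_r(\cdot,0;h)$ has a unique global minimizer, whose state vanishes at time $T$.
\end{itemize}
\end{remark}

The idea is as follows. If $q$ is the adjoint state, the lack of convexity comes from the integral $\iint qf''(y)w^2$. It is known that a small adjoint state forces global optimality \cite{ADH}, but here $q$ is large. If, however, $q=X\cdot\nabla y$ for a vector field $X$, the integral equals $-\iint f'(y)\dv(Xw^2)$, which is small when $X$ and $\dv X$ are small. We therefore make $y$ oscillate with an amplitude much larger than that of $q$.

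Several classical ideas enter. Working near a large trajectory that goes from zero to zero is Coron's return method \cite{Coron}. Smoothing a nonlinearity by fast oscillations is known as dithering \cite{ZS}. We move errors into $\omega\cap\cO_d$ as poles are moved in Runge's theorem. The oscillating solutions are built by the weighted $L^2$ method \cite{Hormander}, localized as in \cite{Agmon}, and the use of an approximate solution with quantitatively nondegenerate zeros is inspired by \cite{Donaldson}.

Section \ref{s:robust} gives a sufficient condition for a saddle point. Section \ref{s:obs} treats the linear controllability problem for arbitrary weights. Section \ref{s:ref}, the main part of the paper, constructs the oscillating trajectory. The two theorems are proved in Sections \ref{s:main} and \ref{s:sharp}.

\section{The robust control problem}\label{s:robust}

We write
\[
\cL=\partial_t-\Delta,\qquad \cL^*=-\partial_t-\Delta,\qquad \chi_d=\chi_{\cO_d},\qquad b=\gamma^{-2}-\ell^{-2}\chi_{\cO},
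\]
and $\cW=L^2(0,T;H^2(\Omega)\cap H^1_0(\Omega))\cap H^1(0,T;L^2(\Omega))$. The space-time $L^p$ norm is $\|\cdot\|_p$, and $\nabla$, $D^2$ act in $x$. Equations in $Q$ carry homogeneous Dirichlet conditions. The optimality system, as in \cite{HT}, is
\begin{equation}\label{opt}
\begin{cases}
\cL y+f(y)=h\chi_\omega+bq,& y(0)=y_0,\\
\cL^*q+f'(y)q=(y-y_d)\chi_d,& q(T)=0.
\end{cases}
\end{equation}
For a measurable set $G\subset Q$ define
\[
B_G(y,q;w,\varphi)=\iint_Gq\,\big(f'(y+w)-f'(y)\big)\varphi,\qquad B=B_Q .
\]
Since $N\le6$, we have $\cW\subset L^4(Q)$. Hence
\begin{equation}\label{trivial}
|B_G(y,q;w,\varphi)|\le C_1\|q\|_{L^2(G)}\|w\|_\cW\|\varphi\|_\cW ,
\end{equation}
with $C_1$ independent of $y$ and $G$. We also fix $C_0$ such that $\|w\|_\cW\le C_0\|\cL w+aw\|_2$ whenever $w\in\cW$, $w(0)=0$ and $|a|\le L$.

\begin{proposition}\label{criterion}
Let $\gamma>\gamma_*$ and $\beta_0=\min\{\ell^2,\gamma^2-\gamma_*^2\}/(2C_0^2)$. Suppose that $(y,q)$ solves \eqref{opt} and that
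\begin{equation}\label{small}
|B(y,q;w,\varphi)|\le\beta_0\|w\|_\cW\|\varphi\|_\cW\qquad\text{for all }w,\varphi\in\cW .
\end{equation}
Then $(\bar v,\bar\psi)=(-\ell^{-2}q|_{\cO},\gamma^{-2}q)$ is the only saddle point associated with $h$.
\end{proposition}

\begin{proof}
Let $y+w$ be the state for $(\bar v+v',\bar\psi+\psi')$. Then $\cL w+aw=v'\chi_\cO+\psi'$ and $w(0)=0$, with $a_0\le a\le L$. Put $\mathcal R=f(y+w)-f(y)-f'(y)w$. Testing the equation of $q$ with $w$ gives
\[
\iint_Q\chi_d(y-y_d)w=\iint_Qq\,(v'\chi_\cO+\psi'-\mathcal R).
\]
Consequently
\[
J_r(\bar v+v',\bar\psi+\psi')-J_r(\bar v,\bar\psi)=\tfrac12\|\chi_dw\|_2^2+\tfrac{\ell^2}2\|v'\|_2^2-\tfrac{\gamma^2}2\|\psi'\|_2^2-\iint_Qq\mathcal R .
\]
By \eqref{small},
\[
\Big|\iint_Qq\mathcal R\Big|=\Big|\int_0^1B(y,q;sw,w)\,ds\Big|\le\tfrac12\beta_0C_0^2\|v'\chi_\cO+\psi'\|_2^2 .
\]
If $\psi'=0$ and $v'\ne0$, the increment of $J_r$ is therefore positive. If $v'=0$, the comparison principle gives $|w|\le w_{|\psi'|}$. Then $\|\chi_dw\|_2\le\gamma_*\|\psi'\|_2$, and the increment is negative for $\psi'\neq0$. So $(\bar v,\bar\psi)$ is a saddle point, with strict inequalities. Any saddle point $(\tilde v,\tilde\psi)$ satisfies
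\[
J_r(\tilde v,\tilde\psi)\le J_r(\bar v,\tilde\psi)\le J_r(\bar v,\bar\psi)\le J_r(\tilde v,\bar\psi)\le J_r(\tilde v,\tilde\psi),
\]
and strictness gives $(\tilde v,\tilde\psi)=(\bar v,\bar\psi)$.
\end{proof}

\section{The null controllability problem: the observability inequality}\label{s:obs}

This section follows the Carleman argument of \cite{dT,HT}. We include source terms and use a short initial time interval, so that $b$ need not be small.

\begin{proposition}\label{obs}
Assume $\omega\cap\cO_d\neq\emptyset$. There are $K,C>0$, depending only on $\Omega,\omega,\cO_d,T,L$ and an upper bound for $\|b\|_\infty$, such that the following holds with $\rho=e^{K/(T-t)}$. Let $|a|,|c|\le L$ and $\varphi,\theta\in\cW$ with $\theta(0)=0$. Set
\[
g_1=\cL^*\varphi+a\varphi-\chi_d\theta,\quad g_2=\cL\theta+c\theta-b\varphi,\quad \mathcal N^2=\|g_1\|_2^2+\|g_2\|_2^2+\|\chi_\omega\varphi\|_2^2 .
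\]
Then $\|\varphi(0)\|_{L^2(\Omega)}+\|\rho^{-1}\varphi\|_2+\|\rho^{-1}\theta\|_2\le C\mathcal N$.
\end{proposition}

We use the Carleman estimate of Fursikov and Imanuvilov \cite{FI}.

\begin{lemma}\label{FIlemma}
Let $\omega'\subset\subset\Omega$ be nonempty and open, and put $l(t)=t(T-t)$. There are a positive $\alpha\in C^2(\overline\Omega)$ and $s_0,C>0$ such that, for $s\ge s_0$, $u\in\cW$ and $\mathsf L\in\{\cL,\cL^*\}$,
\[
I(u):=\iint_Qe^{-2s\alpha/l}\Big(\frac sl|\nabla u|^2+\frac{s^3}{l^3}u^2\Big)\le C\iint_Qe^{-2s\alpha/l}\Big(|\mathsf Lu|^2+\frac{s^3}{l^3}\chi_{\omega'}u^2\Big).
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{obs}]
Take $\omega'\subset\subset\omega\cap\cO_d$ and $0\le\vartheta\in C_c^\infty(\omega\cap\cO_d)$ equal to $1$ on $\omega'$. Apply Lemma \ref{FIlemma} to $\varphi$ and $\theta$, and fix $s$ so large that the zero order terms are absorbed. With $n=\vartheta l^{-3}e^{-2s\alpha/l}$ we obtain $I(\varphi)+I(\theta)\le C\mathcal N^2+C\iint n\theta^2$. Moreover,
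\begin{gather*}
\iint_Q n\theta^2=\iint_Q\varphi\,(\cL+a)(n\theta)-\iint_Qn\theta g_1,\\
|(\cL+a)(n\theta)|\le C\chi_\omega l^{-5}e^{-2s\alpha/l}\big(|\theta|+|\nabla\theta|+|\varphi|+|g_2|\big).
\end{gather*}
Thus $\iint n\theta^2\le CI(\theta)^{1/2}\mathcal N+C\mathcal N^2$, and so $I(\varphi)+I(\theta)\le C\mathcal N^2$. With $K=2s\|\alpha\|_\infty/T$, this bounds $\rho^{-1}\varphi$ and $\rho^{-1}\theta$ in $L^2(\Omega\times(t_1,T))$ for each fixed $t_1>0$.

For $t_1<t'<2t_1<T$, the energy estimates give, with $C$ independent of $t_1$,
\begin{align*}
\|\theta\|_{L^2(\Omega\times(0,t_1))}&\le Ct_1\big(\|\varphi\|_{L^2(\Omega\times(0,t_1))}+\mathcal N\big),\\
\sup_{t\le t_1}\|\varphi(t)\|_{L^2(\Omega)}&\le C\big(\|\varphi(t')\|_{L^2(\Omega)}+\|\theta\|_{L^2(\Omega\times(0,2t_1))}+\mathcal N\big).
\end{align*}
Average the second inequality in $t'$, insert the first one, and fix $t_1$ small enough to absorb the term in $\varphi$. This gives the bound on $[0,t_1]$.
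\end{proof}

\begin{proposition}\label{linear}
In the setting of Proposition \ref{obs}, let $y_0\in L^2(\Omega)$ and $\rho F,\rho y_d\in L^2$. There is $(z,p,h)$ such that
\begin{equation}\label{lin}
\begin{cases}
\cL z+az=bp+h\chi_\omega+F,&z(0)=y_0,\quad z(T)=0,\\
\cL^*p+cp=(z-y_d)\chi_d,&p(T)=0,
\end{cases}
\end{equation}
and $\|\cL z\|_2+\|p\|_\cW+\|h\|_2\le C_2(\|y_0\|_{L^2(\Omega)}+\|\rho y_d\|_2+\|\rho F\|_2)$, with $C_2$ independent of $a$ and $c$.
\end{proposition}

\begin{proof}
By Proposition \ref{obs} and the Hahn--Banach theorem, there are $z,p,h$, bounded in $L^2$ by the right-hand side above, such that
\[
\iint_Q(zg_1+pg_2-\chi_\omega h\varphi)=\int_\Omega y_0\varphi(0)+\iint_Q(F\varphi-\chi_dy_d\theta)
\]
for all $\varphi,\theta\in\cW$ with $\theta(0)=0$. Taking $\varphi=0$ identifies $p$ as the solution of the second equation. Taking $\theta=0$ and $\varphi(T)=0$ identifies $z$ as the solution of the first equation with $z(0)=y_0$. General values of $\varphi(T)$ then give $z(T)=0$. The stronger norms are estimated from the equations.
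\end{proof}

\section{The oscillating trajectory}\label{s:ref}

Fix a ball $\omega_0\subset\subset\omega\cap\cO_d$ and $0<\tau<T/2$, and put
\[
Q_\tau=\Omega\times(\tau,T-\tau),\qquad U_*=\omega_0\times(\tau,T-\tau).
\]
A pair $(Y,P)$ is \emph{regular} if $Y,P\in C_c(Q_\tau)$ and $\cL Y,\cL^*P\in L^\infty(Q)$. Then $Y,P\in W^{2,1}_s(Q)$ for all $s<\infty$, and $\nabla Y,\nabla P$ are bounded. The \emph{residual} of the pair is
\[
E(Y,P)=\big(\cL Y+f(Y)-bP,\ \cL^*P+f'(Y)P-\chi_dY\big).
\]
Our goal is the following result.

\begin{proposition}\label{reference}
Let $N\le6$, $\eps>0$, and let $\cP\subset C_c^\infty(Q_\tau\setminus\overline{U_*})$ be finite. There are a regular pair $(Y,P)$ and $h_0\in L^2(U_*)$ such that $E(Y,P)=(h_0\chi_{U_*}+E_1,E_2)$, where $E_1,E_2$ vanish outside $Q_\tau$ and $\|E_1\|_2+\|E_2\|_2\le\eps$, and such that
\begin{equation}\label{refB}
|B(Y+z,P+p;w,\varphi)|\le\eps(1+\|z\|_\cW)\|w\|_\cW\|\varphi\|_\cW
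\end{equation}
for all $p\in\cP$ and $z,w,\varphi\in\cW$.
\end{proposition}

\subsection{Reduction to a local statement}

Choose Euclidean coordinates, with any origin and any orthonormal frame, and numbers $R,\kappa>0$ and $t_0$. If $N\ge2$, write $x=(x',x_N)$ and set
\[
\zeta=\frac{|x'|-2R+ix_N}R,\qquad \eta=-\log|\zeta|,\qquad \phi=\frac{\eta^2}2 .
\]
Thus $d=R|\zeta|$ is the distance to the sphere $\{|x'|=2R,\ x_N=0\}$, which for $N=2$ consists of two points. If $N=1$, set $\eta=\phi=x/R$. In both cases let
\[
\cA=\{1<\eta<7,\ |t-t_0|<\kappa\},\qquad \Phi=\phi-2-20\kappa^{-2}(t-t_0)^2 .
\]
When $\overline\cA\subset Q_\tau$, we call $U=\cA\cap\{\Phi>0,\ \eta<6\}$ a \emph{cell} and $\Gamma(U)=\overline U\cap\{\eta\ge5\}$ its \emph{core}. Note that
\[
\overline U\subset\cA_0:=\{3/2<\eta<13/2,\ |t-t_0|<0.9\kappa\}.
\]
A \emph{chain} is a finite sequence of cells $U_1,\dots,U_n$ such that $\Gamma(U_j)\subset U_{j+1}\cup\dots\cup U_n\cup U_*$ for every $j$. Its \emph{pieces} are the sets
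\[
G_j=U_j\setminus(U_{j+1}\cup\dots\cup U_n\cup U_*)\subset U_j\setminus\Gamma(U_j).
\]

\begin{lemma}\label{cover}
Every compact subset of $Q_\tau$ is covered by $U_*$ and the cells of one chain.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the union of $U_*$ and all cells that occur in chains. It is open. A concatenation of chains is a chain, so the statement holds for compact subsets of $\mathcal S$. In particular, $\Gamma(U)\subset\mathcal S$ implies $U\subset\mathcal S$.

Suppose that the section $\mathcal S_{t_0}$ differs from $\Omega$ for some $t_0\in(\tau,T-\tau)$. Since $\Omega$ is connected, there are a ball $B(x_0,r)\subset\mathcal S_{t_0}$ with $B(x_0,2r)\subset\Omega$ and a point $x_1\in\partial B(x_0,r)\setminus\mathcal S_{t_0}$. If $N\ge2$, put the origin at $x_0$ and $x_1$ in $\{x_N=0\}$, and let $r=(2+e^{-3})R$. If $N=1$, take $R$ small and choose the coordinate so that $\eta(x_1)=3$ and $\eta$ increases towards $x_0$. In both cases $\eta(x_1)=3$, $\{1\le\eta\le7\}\subset\Omega$ and $\{5\le\eta\le6\}\subset B(x_0,r)$. For small $\kappa$ we obtain a cell that contains $(x_1,t_0)$ and has its core in $\mathcal S$, a contradiction.
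\end{proof}

\begin{proposition}\label{step}
Let $U$ be a cell of a chain and $G$ its piece. Given a regular pair $(\bar Y,\bar P)$ and $\eps>0$, there is a regular pair $(Y,P)$, equal to $(\bar Y,\bar P)$ outside a compact subset of $U$, such that $\|E(Y,P)\|_{L^2(G)}\le\eps$ and \eqref{refB} holds with $B_G$ in place of $B$.
\end{proposition}

We first deduce Proposition \ref{reference} from this statement.

\begin{proof}[Proof of Proposition \ref{reference}]
By Lemma \ref{cover}, choose a chain $U_1,\dots,U_n$ which, with $U_*$, covers the supports of the elements of $\cP$. Start from $(0,0)$ and apply Proposition \ref{step} to $U_1,\dots,U_n$, in this order. Call the result $(\bar Y,\bar P)$. The steps after the $j$-th do not change the pair near $G_j$, so both estimates hold on every piece.

Choose $\vartheta\in C_c^\infty(U_*)$ so that $P=(1-\vartheta)\bar P$ satisfies $\|P\|_{L^2(U_*)}\le\eps$. Then choose $Y\in\bar Y+C_c^\infty(U_*)$ with $\|\cL^*P-Y\|_{L^2(U_*)}\le\eps$. Since $\chi_d=1$ on $U_*$, the second component of $E(Y,P)$ has norm at most $(1+L)\eps$ in $L^2(U_*)$. Let $h_0$ be the restriction of the first component to $U_*$. The elements of $\cP$ vanish on $U_*$, so \eqref{trivial} estimates $B_{U_*}$. Outside $U_*\cup G_1\cup\dots\cup G_n$, the functions $Y$, $P$, $E(Y,P)$ and $p\in\cP$ vanish. Summing, we get the assertion with $C(n+1)\eps$ in place of $\eps$, and $n$ does not depend on $\eps$.
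\end{proof}

The rest of this section proves Proposition \ref{step}. We use a small parameter $\delta>0$, a large integer $\mu$, and
\[
\sigma=\mu^2,\qquad W=e^{\sigma(\Phi-2\delta)},\qquad \lambda=\sigma^{3/2}\ \text{ if }N\ge2,\qquad\lambda=\sigma\ \text{ if }N=1 .
\]
Constants may depend on everything except $\sigma$ and the test functions $z,w,\varphi$. The symbol $o(1)$ refers to $\sigma\to\infty$ with $\delta$ fixed.

\subsection{A weighted right inverse}

For a fixed small $\eps_0>0$ and $(x_1,t_1)\in\R^{N+1}$, put
\[
m=\begin{cases}\exp\big(-\eps_0\sqrt{1+\sigma|x-x_1|^2+\sigma^3(t-t_1)^2}\big),&N\ge2,\\
\exp\big(-\eps_0\sqrt{1+\sigma^2(t-t_1)^2}\big),&N=1.\end{cases}
\]
Let $V=\sigma^{-(N+3)/2}$ if $N\ge2$ and $V=\sigma^{-1}$ if $N=1$, and define
\[
\nn F=V^{-1/2}\sup_{x_1,t_1}\|mF/W\|_{L^2(\cA)} .
\]
For fixed $\sigma$ this is an equivalent norm on $L^2(\cA)$. Uniformly in $\sigma$, we have $c\|F/W\|_2\le\nn F\le C\|F/W\|_\infty$.

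\begin{lemma}\label{inverse}
Let $\eps_0$ be small and $\sigma$ large. For $\mathsf L\in\{\cL,\cL^*\}$ there is a compact linear operator $\cG_{\mathsf L}$ on $L^2(\cA)$ such that
\[
\mathsf L\cG_{\mathsf L}F=F\ \text{ in }\cA,\qquad \nn{\cG_{\mathsf L}F}\le C\lambda^{-1}\nn F .
\]
If $N\ge2$, it commutes with the orthogonal transformations of $x'$.
\end{lemma}

\begin{proof}
Let $\mathsf L^*=\pm\partial_t-\Delta$ be the formal adjoint of $\mathsf L$. Then $\sP:=W\mathsf L^*W^{-1}=S+A\mp\sigma\Phi_t$, where
\[
S=-\Delta-\sigma^2|\nabla\phi|^2,\qquad A=\pm\partial_t+2\sigma\nabla\phi\cdot\nabla+\sigma\Delta\phi .
\]
Let $u\in C_c^\infty(\cA)$, and suppose first that $N\ge2$. Integration by parts gives
\[
2(Su,Au)=\iint\Big(4\sigma D^2\phi(\nabla u,\nabla u)+4\sigma^3D^2\phi(\nabla\phi,\nabla\phi)u^2-\sigma(\Delta^2\phi)u^2\Big).
\]
Put $\nu=\eta/d^2$. The matrix $D^2\phi$ has the eigenvalue $\nu+d^{-2}$ in the direction $\nabla\phi$, and the eigenvalue $-\nu$ in the orthogonal direction of the $(|x'|,x_N)$ plane. Its other eigenvalues have modulus at most $\eta/(d|x'|)\le\nu$. Also,
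\[
\iint\nu\big(|\nabla u|^2-\sigma^2|\nabla\phi|^2u^2\big)=(Su,\nu u)+\tfrac12\iint(\Delta\nu)u^2 .
\]
Hence $2(Su,Au)\ge c\sigma^3\|u\|_2^2-C\sigma\|Su\|_2\|u\|_2$ for large $\sigma$. We also have $\|\nabla u\|_2^2\le(Su,u)+C\sigma^2\|u\|_2^2$, and the term $\sigma\Phi_t$ can be absorbed. Therefore
\begin{equation}\label{carl}
\sigma^{3/2}\|u\|_2+\sigma^{1/2}\|\nabla u\|_2\le C\|\sP u\|_2 .
\end{equation}
If $N=1$, then $2((S\mp\sigma\Phi_t)u,Au)=\sigma\iint\Phi_{tt}u^2$ and $(Au,\eta u)=-\sigma R^{-2}\|u\|_2^2$. These identities give
\begin{equation}\label{carl1}
\sigma\|u\|_2\le C\|\sP u\|_2 .
\end{equation}

Let $H$ be the completion of $C_c^\infty(\cA)$ for the norm $\|\sP u\|_2$. For fixed $\sigma$ this norm is equivalent to that of $W^{2,1}_2$, so $H$ is compactly embedded in $L^2(\cA)$. Let $u\in H$ solve $(\sP u,\sP u')=(F/W,u')$ for all $u'\in H$, and set $\cG_{\mathsf L}F=W\sP u$. This is a compact right inverse of $\mathsf L$ with the stated symmetry.

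By \eqref{carl} or \eqref{carl1}, $m^{\pm1}\sP m^{\mp1}=\sP+\mathsf R_\pm$, where $\|\mathsf R_\pm u'\|_2\le C\eps_0\|\sP u'\|_2\le\frac14\|\sP u'\|_2$ on $H$. Taking $u'=m^2u$, we find
\[
\tfrac7{16}\|\sP(mu)\|_2^2\le\big((\sP+\mathsf R_+)mu,(\sP+\mathsf R_-)mu\big)=(mF/W,mu).
\]
Thus $\|m\sP u\|_2\le\frac54\|\sP(mu)\|_2\le C\lambda^{-1}\|mF/W\|_2$.
\end{proof}

From now on, interior estimates are understood on an arbitrary fixed compact subset of $\cA$, for large $\sigma$. Let
\[
Z_j(x_1,t_1)=\{|x-x_1|<j/\sigma,\ |t-t_1|<j/\sigma^2\},\qquad j=1,2.
\]
On these cylinders $W$ varies by a bounded factor. Denote by $\langle F\rangle(x_1,t_1)$ the quadratic mean of $F/W$ over $Z_2(x_1,t_1)$. Comparing volumes,
\begin{equation}\label{means}
\|\langle F\rangle\|_2\le C\nn F,\qquad \langle F\rangle\le C\sigma^{(N+1)/4}\nn F\ \ (N\ge2),\qquad\langle F\rangle\le C\sigma\nn F\ \ (N=1).
\end{equation}
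If $N\ge2$, there are at least $c\sigma^{(N-2)/2}$ disjoint rotated copies of $Z_2$ within distance $\sigma^{-1/2}$ of $x_1$. Hence
\begin{equation}\label{meansym}
\langle F\rangle\le C\sigma^{3/4}\nn F\qquad\text{if }F=F(|x'|,x_N,t).
\end{equation}
We also use the interior $L^s$ estimates for the heat equation \cite{LSU}. Rescaled and iterated with the Sobolev embedding, they give the following.

\medskip\noindent\textbf{(I)} \emph{Suppose that $|\mathsf L_iu_i|\le C\sum_j|u_j|+\Lambda W$ on $Z_2$ for finitely many $u_i\in L^2$, where $\mathsf L_i\in\{\cL,\cL^*\}$. Then the supremum over $Z_1$ of $|u_i|+\sigma^{-1}|\nabla u_i|$ is at most $CW(\sum_j\langle u_j\rangle+\Lambda\sigma^{-2})$, evaluated at the centre. For each $s<\infty$, the same bound holds for the $L^s$ mean over $Z_1$ of $\sigma^{-2}(|\partial_tu_i|+|D^2u_i|)$.}

\subsection{The profile}

We define an explicit function $u_0=\re\mathcal U$ such that
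\begin{equation}\label{profile}
|u_0|+|\cL u_0|\le CW\quad\text{in }\cA .
\end{equation}
If $N=1$, take
\[
\mathcal U=W\exp\Big(i\sigma\eta+\frac{2i\sigma^2t}{R^2}+\frac{R^2\eta\,\Phi_t}{2(1+i)}\Big).
\]
The terms of orders $\sigma^2$ and $\sigma$ in $\cL\mathcal U/\mathcal U$ cancel. This gives \eqref{profile} and $|\partial_t\cL u_0|\le C\sigma^2W$. With $\nabla_\sigma=(\sigma^{-1}\partial_x,\sigma^{-2}\partial_t)$ we have $\nabla_\sigma u_0=\re\big(((1+i)R^{-1},2iR^{-2})\,\mathcal U\big)+O(W/\sigma)$. Since $1+i$ and $i$ are independent over $\R$,
\begin{equation}\label{nondeg1}
cW\le|\nabla_\sigma u_0|\le CW,\qquad|\nabla_\sigma^2u_0|\le CW .
\end{equation}

If $N\ge2$, take
\[
\mathcal U=We^{-\sigma\phi}\sum_{n\ge\mu/2}\beta(x,t,n/\mu)\,e^{-n^2/2}\zeta^{-n\mu},\qquad \beta(x,t,s)=|x'|^{1-N/2}\exp\Big(-\frac{d^2\Phi_t}{4s}\Big).
\]
The factor $We^{-\sigma\phi}$ depends only on $t$ and has logarithmic derivative $\sigma\Phi_t$. The $n$-th term of $\mathcal U$ has modulus at most $CWe^{-(n-\mu\eta)^2/2}$. On functions of $(|x'|,x_N)$, conjugation by $|x'|^{1-N/2}$ turns $\Delta$ into the planar Laplacian $\Delta_2$ plus a bounded potential. For bounded $c$ we have $\Delta_2(\zeta^{-j}e^{cd^2})=(-4jc+O(1))\zeta^{-j}e^{cd^2}$. In the $n$-th term $j=n\mu$ and $-4jc=\sigma\Phi_t$, so \eqref{profile} follows.

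Let $\xi=-\log\zeta$, which is defined modulo $2\pi i$, and set
\[
\mathcal Z=\tfrac12+i\pi+\mathbb Z+2\pi i\mathbb Z,\qquad \fa=\dist(\mu\xi,\mathcal Z)+\mu^{-1}.
\]

\begin{lemma}\label{jets}
Let $N\ge2$. There are complex functions $T_1,T_2,T_3$ such that, in $\cA$,
\[
D^ju_0=\sigma^j\Big(\re\big(T_j(\nabla\xi)^{\otimes j}\big)+O(W/\sigma)\Big),\qquad |T_j|\le C\fa W,\qquad |T_1|+|T_2|\ge c\,\fa W .
\]
\end{lemma}

\begin{proof}
Let $T_j$ be obtained from $\mathcal U$ by multiplying the $n$-th term by $(n/\mu)^j$. The first formula follows by differentiating $\zeta^{-n\mu}=e^{n\mu\xi}$.

Consider $\Theta(s)=\sum_{n\in\mathbb Z}e^{-n^2/2+ns}$. By Jacobi's triple product, its zeros are simple and form the set $\mathcal Z$. Put
\[
\Theta_0=e^{-(\re s)^2/2}\Theta,\qquad\Theta_1=e^{-(\re s)^2/2}\big(\Theta'-(\re s)\Theta\big).
\]
Since $\Theta(s+1)=e^{s+1/2}\Theta(s)$, both $|\Theta_0|$ and $|\Theta_1|$ have the periods $1$ and $2\pi i$. Hence $|\Theta_0|\asymp\dist(s,\mathcal Z)$ and $|\Theta_0|+|\Theta_1|\asymp1$. Expand the coefficients of $T_j$ at $n/\mu=\eta$; the missing terms $n<\mu/2$ are exponentially small. With $\beta_*=\beta(x,t,\eta)\asymp1$ we obtain
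\[
T_j=W\big(\eta^j\beta_*\Theta_0(\mu\xi)+O(\mu^{-1})\big),\qquad T_2-\eta T_1=\frac W\mu\big(\eta\beta_*\Theta_1(\mu\xi)+O(\mu^{-1})\big).
\]
The first relation gives the upper bounds. It also gives the lower bound where $\dist(\mu\xi,\mathcal Z)\ge C'/\mu$, for a large $C'$. At the remaining points $|\Theta_1(\mu\xi)|\ge c$, and the second relation gives the lower bound.
\end{proof}

\subsection{The new pair and its residual}

Let $(\bar E_1,\bar E_2)=E(\bar Y,\bar P)$, and let $M$ bound $\bar Y,\bar P,\bar E_1,\bar E_2$ and the elements of $\cP$. We write $C_M$ for constants independent of both $\delta$ and $\sigma$. Put
\[
\eps_\delta=\delta+|U\cap\{\Phi\le4\delta\}|^{1/2},
\]
which tends to zero with $\delta$. We shall prove the two estimates of Proposition \ref{step} with $C_M\eps_\delta+o(1)$ in place of $\eps$. It then suffices to choose first $\delta$ and then $\sigma$.

Take a smooth $E'$ with $|E'|\le M$ and $\|E'-\bar E_1\|_2\le\delta$. Take also smooth functions $\vartheta_1,\vartheta_2$ with values in $[0,1]$ such that
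\[
\vartheta_1\in C_c^\infty(U),\qquad\vartheta_1=1\text{ near }\cA\cap\{\Phi\ge\delta,\ \eta\le5\},\qquad \vartheta_2=\begin{cases}0,&\Phi\le3\delta,\\1,&\Phi\ge4\delta.\end{cases}
\]
We solve in $\cA$ the system
\begin{equation}\label{local}
\begin{cases}
\cL u+f(u)=bk+\vartheta_2F_1,&F_1=f(\bar Y)+f(u)-f(\bar Y+u)-E',\\
\cL^*k+f'(\bar Y+u)k=\chi_du+\vartheta_2F_2,&F_2=\big(f'(\bar Y)-f'(\bar Y+u)\big)\bar P-\bar E_2 .
\end{cases}
\end{equation}
Whatever $u$ is, $|F_i|\le C_M$, and therefore $|\vartheta_2F_i|\le C_Me^{-\delta\sigma}W$.

By Lemma \ref{inverse}, the map $r_1\mapsto-\cG_\cL(\cL u_0+f(u_0+r_1))$ is a contraction for large $\sigma$. By \eqref{profile}, its fixed point satisfies $\nn{r_1}\le C/\lambda$. If $N\ge2$, it depends only on $(|x'|,x_N,t)$. Next, with $u=u_0+r_1+r_2$, consider the continuous compact map
\[
(r_2,k)\mapsto\Big(\cG_\cL\big(f(u_0+r_1)-f(u)+bk+\vartheta_2F_1\big),\ \cG_{\cL^*}\big(\chi_du-f'(\bar Y+u)k+\vartheta_2F_2\big)\Big).
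\]
The norms of its two components are at most
\[
C\lambda^{-1}\big(\nn{r_2}+\nn k+e^{-\delta\sigma}\big)\qquad\text{and}\qquad C\lambda^{-1}\big(1+\nn{r_2}+\nn k\big).
\]
For large $\sigma$ it preserves the set $\{\nn{r_2}\le4C^2\lambda^{-2},\ \nn k\le2C\lambda^{-1}\}$. Schauder's theorem gives a fixed point in this set, and $(u,k)$ solves \eqref{local}. Put
\[
r=r_1+r_2,\qquad q^*=\langle r_2\rangle+\langle k\rangle+\sigma^{-2}.
\]

We now apply (I) three times, with \eqref{means} and \eqref{meansym}. First, $|\cL r_1|\le C(|r_1|+W)$. This gives $|r_1|\le C\sigma^{-3/4}W$ if $N\ge2$, and $|r_1|\le CW$ if $N=1$. Second, $|\cL r_2|+|\cL^*k|\le C(|r_2|+|k|+W)$, so the bound in (I) for $(r_2,k)$ is $CWq^*$. Third, we apply (I) to $r_2$ alone, with $bk+\vartheta_2F_1$ as a source. For $2\le N\le6$ we have $(N+1)/4\le7/4$, and we obtain $|r_2|\le C\sigma^{-5/4}W$ and
\begin{equation}\label{sizes}
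\|q^*\|_2\le C\sigma^{-3/2},\qquad q^*\le C\sigma^{1/4},\qquad |r|\le C\sigma^{-3/4}W,\qquad|\cL r|\le C\sigma^{1/4}W .
\end{equation}
For $N=1$ we obtain
\begin{equation}\label{sizes1}
\|q^*\|_2\le C\sigma^{-1},\qquad q^*\le C,\qquad|r_2|\le C\sigma^{-1}W,\qquad|\cL r|\le CW .
\end{equation}

Define the regular pair
\[
Y=\bar Y+\vartheta_1u,\qquad P=\bar P+\vartheta_1k .
\]
Recall that $\eta<5$ on $G$. On $G\cap\{\Phi\ge\delta\}$, the system \eqref{local} gives
\[
E(Y,P)=(\vartheta_2-1)(F_1,F_2)+(\bar E_1-E',0).
\]
On $G\cap\{\Phi<\delta\}$ we have $W\le e^{-\delta\sigma}$. There $u$, $k$, their gradients, $\cL u$ and $\cL^*k$ tend to zero uniformly, so $|E(Y,P)|\le C_M+o(1)$. It follows that $\|E(Y,P)\|_{L^2(G)}\le C_M\eps_\delta+o(1)$.

To estimate $B_G$, fix $p\in\cP$ and put
\[
\tilde q=\vartheta_1k+\vartheta_2(\bar P+p),\qquad y=Y+z .
\]
Then $\|P+p-\tilde q\|_{L^2(G)}\le C_M\eps_\delta$. By \eqref{trivial}, it remains to prove
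\begin{equation}\label{goal}
|B_G(y,\tilde q;w,\varphi)|\le o(1)(1+\|z\|_\cW)\|w\|_\cW\|\varphi\|_\cW .
\end{equation}
By density we may assume that $z,w,\varphi$ are smooth in $Q$. Since $W\ge e^{\delta\sigma}$ on the support of $\vartheta_2$,
\begin{equation}\label{qtilde}
\sup_{Z_1}\big(|\tilde q|+\sigma^{-1}|\nabla\tilde q|\big)\le CWq^* .
\end{equation}
We shall use the following identity, valid for any vector field $X$:
\begin{equation}\label{chain}
\big(f'(y+w)-f'(y)\big)X\cdot\nabla y=X\cdot\nabla\big(f(y+w)-f(y)\big)-f'(y+w)X\cdot\nabla w .
\end{equation}

\subsection{Proof of \eqref{goal} for $2\le N\le6$}

\emph{Step 1. Mollification.} Suppose that $|r|\le A_1$ and $|\cL r|\le A_2$ in a cylinder of unit size, and let $\tilde r$ be the mollification of $r$ in $x$ at a small scale $s$. Then, in the interior,
\[
|\nabla\tilde r|+s^{-1/2}|\nabla(r-\tilde r)|\le C(A_1+A_2),\qquad|D^2\tilde r|\le C\big(A_1+A_2\log(1/s)\big).
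\]
The first bound is the interior H\"older estimate for $\nabla r$. For the second, write $r$ as a caloric function plus the heat potential of $\cL r$. The Hessian of the mollified heat kernel at time $t$ has $L^1$ norm at most $C\min\{t^{-1},s^{-2}\}$, and integration in $t$ gives the logarithm.

Now let $\tilde r$ be the mollification of our function $r$ at the scale $e^{-50\sigma}$. Rescale to $Z_2$, and use \eqref{sizes}, $\fa\ge\sigma^{-1/2}$ and $W\le e^{23\sigma}$. We get
\begin{equation}\label{moll}
\sigma^{-1}|\nabla\tilde r|+\sigma^{-2}|D^2\tilde r|\le C\sigma^{-3/4}W=o(1)\,\fa W,\qquad|\nabla(r-\tilde r)|\le1 .
\end{equation}
Define
\[
\tilde u=u_0+\tilde r,\qquad g=(1+|\nabla\tilde u|^2)^{1/2},\qquad X=\tilde q\,g^{-2}\,\nabla\tilde u .
\]
By Lemma \ref{jets} and \eqref{moll}, $|D^2\tilde u|\le C\sigma^2\fa W$.

\smallskip
\emph{Step 2. A lower bound for $g$.} Fix $t$ and the direction $x'/|x'|$. Tile the corresponding half-plane by squares $\mathcal B$ of side $1/\mu$, and keep those that meet $\cA_0$. Divide each of them into squares $\mathcal C$ of side $1/(j_0\sigma)$, where $j_0$ is a large fixed integer. On each $\mathcal C$, the functions $\fa$ and $W$ vary by a factor that is bounded independently of $j_0$. We claim that there is $x_{\mathcal C}\in\mathcal C$ such that
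\begin{equation}\label{lower}
|\nabla\tilde u|\ge c\,\sigma^2\fa W|x-x_{\mathcal C}|\quad\text{on }\mathcal C .
\end{equation}

At the centre of $\mathcal C$, either $|T_1|\ge c\,\fa W/2$ or $|T_2|\ge c\,\fa W/2$. The real and imaginary parts of $\nabla\xi$ are orthogonal, have length $1/d$, and are tangent to the half-plane. In the first case, it follows that $|\nabla\tilde u|\ge c'\sigma\fa W$ at the centre. For large $j_0$, the bound on $D^2\tilde u$ extends this to all of $\mathcal C$, and \eqref{lower} holds for any $x_{\mathcal C}$.

In the second case, the planar matrix $\sigma^2\re(T_2\nabla\xi\otimes\nabla\xi)$ at the centre is $\sigma^2|T_2|d^{-2}$ times a reflection. By Lemma \ref{jets} with $j=2,3$ and by \eqref{moll}, the planar Hessian of $\tilde u$ on $\mathcal C$ differs from this matrix by at most $(C/j_0+o(1))\sigma^2\fa W$. So the planar gradient $\nabla'\tilde u$ satisfies
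\[
|\nabla'\tilde u(x)-\nabla'\tilde u(\hat x)|\ge c'\sigma^2\fa W|x-\hat x|\qquad(x,\hat x\in\mathcal C).
\]
Then \eqref{lower} holds with $x_{\mathcal C}$ a minimum point of $|\nabla'\tilde u|$ on the closed square.

Put $d_{\mathcal C}=|x-x_{\mathcal C}|+e^{-50\sigma}$, $q_{\mathcal C}=\inf_{\mathcal C}q^*$ and $\fa_{\mathcal C}=\inf_{\mathcal C}\fa$. Since $g\ge1$, \eqref{lower} gives $g\ge c\sigma^2\fa Wd_{\mathcal C}$. Moreover $|\nabla X|\le C(|\nabla\tilde q|/g+|\tilde q||D^2\tilde u|/g^2)$ and $d_{\mathcal C}\le C/\sigma$. With \eqref{qtilde}, we obtain on $\mathcal C$
\begin{equation}\label{Xpoint}
|X|\le\frac{|\tilde q|}g\le\frac{Cq_{\mathcal C}}{\sigma^2\fa_{\mathcal C}d_{\mathcal C}},\qquad|\nabla X|\le\frac{Cq_{\mathcal C}}{\sigma^2\fa_{\mathcal C}d_{\mathcal C}^2}.
\end{equation}

\smallskip
\emph{Step 3. Two integral estimates.} We claim that
\begin{equation}\label{Xint}
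\iint_{\cA_0}\frac{\tilde q^2}{g^2}F^2\le o(1)\|F\|^2_{L^2(0,T;H^1(\Omega))},\qquad\iint_{\cA_0}|\nabla X|\,w^2\le o(1)\|w\|_\cW^2 .
\end{equation}
The integrals over squares below are two-dimensional. Integration in polar coordinates, and the change of variable $s=\mu\xi$ for the second bound, give
\begin{equation}\label{sums}
\int_{\mathcal C}d_{\mathcal C}^{-2}\le C\sigma,\qquad\sum_{\mathcal C\subset\mathcal B}\fa_{\mathcal C}^{-2}\le C\sigma^2\int_{\mathcal B}\fa^{-2}\le C\sigma\log\sigma .
\end{equation}
Let $F_{\mathcal B}$ be the mean of $F$ on $\mathcal B$. The planar Sobolev--Poincar\'e inequality, with the growth of its constant as in Trudinger's theorem \cite[Section 7.8]{GT}, gives
\[
\|F-F_{\mathcal B}\|^2_{L^{2\sigma}(\mathcal B)}\le C\sigma\|\nabla F\|^2_{L^2(\mathcal B)}.
\]
Since $d_{\mathcal C}^{-2}\le e^{100\sigma}$, the norm of $d_{\mathcal C}^{-2}$ in $L^{\sigma/(\sigma-1)}(\mathcal C)$ is at most $C\sigma$. Also $F_{\mathcal B}^2\le\sigma\int_{\mathcal B}F^2$. Hence $\int_{\mathcal C}F^2d_{\mathcal C}^{-2}\le C\sigma^2\|F\|^2_{H^1(\mathcal B)}$. By \eqref{sizes}, \eqref{Xpoint} and \eqref{sums},
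\[
\int_{\mathcal B}\frac{\tilde q^2}{g^2}F^2\le C\sigma^{1/2}\sigma^{-4}(\sigma\log\sigma)\,\sigma^2\|F\|^2_{H^1(\mathcal B)}=C\sigma^{-1/2}\log\sigma\,\|F\|^2_{H^1(\mathcal B)} .
\]
Sum over $\mathcal B$ and integrate in $t$ and in the direction; the Jacobian $|x'|^{N-2}$ is bounded above and below. This proves the first estimate.

Let $q_{\mathcal B}$ be the quadratic mean of $q^*$ on $\mathcal B$, so that $\sum_{\mathcal C\subset\mathcal B}q_{\mathcal C}^2\le C\sigma q_{\mathcal B}^2$. By \eqref{Xpoint}, \eqref{sums} and the Cauchy--Schwarz inequality,
\[
\int_{\mathcal B}|\nabla X|\le\frac C\sigma\sum_{\mathcal C\subset\mathcal B}\frac{q_{\mathcal C}}{\fa_{\mathcal C}}\le Cq_{\mathcal B}\sqrt{\log\sigma}.
\]
The rescaled embedding $H^2\subset L^\infty$ gives $\sup_{\mathcal B}w^2\le C\sigma\int_{\mathcal B}(w^2+\sigma^{-2}|D^2w|^2)$. Summing and integrating as before, and using \eqref{sizes},
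\[
\iint_{\cA_0}|\nabla X|w^2\le C\sigma\sqrt{\log\sigma}\,\Big(\|q^*\|_2\|w\|_4^2+\frac{\|q^*\|_\infty}{\sigma^2}\|D^2w\|_2^2\Big)\le C\sqrt{\frac{\log\sigma}\sigma}\,\|w\|_\cW^2 .
\]

\smallskip
\emph{Step 4. Integration by parts.} We have $\tilde q=X\cdot\nabla y+e$, where
\[
e=\tilde q\,g^{-2}+X\cdot\nabla(\tilde u-\vartheta_1u-\bar Y)-X\cdot\nabla z .
\]
On $G$, the gradient of $\tilde u-\vartheta_1u-\bar Y=\tilde r-r+(1-\vartheta_1)u-\bar Y$ is bounded uniformly in $\sigma$. Indeed, we have \eqref{moll}, and $\vartheta_1\ne1$ on $G$ only where $W\le e^{-\delta\sigma}$. The first estimate in \eqref{Xint}, for $F=1$ and $F=\partial_iz$, gives $\|e\|_{L^2(G)}\le o(1)(1+\|z\|_\cW)$. So \eqref{trivial} handles $e$.

Each time section $G_t$ is a Boolean combination of $\omega_0$ and boundedly many sets $\{\eta_j>c\}$, $2\le c\le6$, up to null sets. Here the $\eta_j$ belong to the cells of the chain. Thus $G_t$ has finite perimeter, and its reduced boundary $\partial^*G_t$ lies in the boundaries of these smooth sets. The trace theorem gives, uniformly in $t$ and for Lipschitz $F$,
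\[
\int_{\partial^*G_t}|F|\le C\|F\|_{W^{1,1}(\{3/2<\eta<13/2\})}.
\]
Multiply \eqref{chain} by $\varphi$ and apply the Gauss--Green formula on $G_t$. Use $|f(y+w)-f(y)|\le L|w|$, and then the trace inequality for $F=Xw\varphi$. We obtain
\[
|B_G(y,X\cdot\nabla y;w,\varphi)|\le C\iint_{\cA_0}\Big(|\nabla X||w\varphi|+|X|\big(|w\varphi|+|w||\nabla\varphi|+|\varphi||\nabla w|\big)\Big).
\]
By \eqref{Xint}, this is $o(1)\|w\|_\cW\|\varphi\|_\cW$, and \eqref{goal} follows.

\subsection{Proof of \eqref{goal} for $N=1$}

We first show that $r_1/W\to0$ uniformly on compact subsets of $\cA$. Otherwise $|r_1/W|\ge c$ at points $(x_\sigma,t_\sigma)$ of a compact subset, along a sequence $\sigma\to\infty$. Put
\[
F_\sigma(x,t)=(r_1/W)(x_\sigma+x/\sigma,\ t_\sigma+t/\sigma^2).
\]
By (I), a subsequence converges locally uniformly to a function $F$ with $F(0,0)\ne0$. Since $|\cL r_1|\le CW$, the limit solves $F_t=(\partial_x+R^{-1})^2F$ in $\R^2$. Moreover $\iint_{|t|\le\sigma}F_\sigma^2\le C\sigma^2\nn{r_1}^2\le C$, so $F\in L^2(\R^2)$. The symbol of the limit equation vanishes at two points only. Hence $F=0$, a contradiction.

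By \eqref{sizes1} it follows that $r=o(1)W$. Since $b$ does not depend on $t$,
\[
\cL r_t=-\partial_t\cL u_0-f'(u)u_t+bk_t+\partial_t(\vartheta_2F_1).
\]
The last term is bounded by $C(1+|\bar Y_t|+|u_t|)$ and is supported where $W\ge e^{\delta\sigma}$, and $\bar Y_t\in L^4$. By (I), the $L^4$ mean of the right-hand side on each cylinder $Z_2$ is therefore at most $C\sigma^2W$. Rescale the cylinder to unit size and divide $r$ by the value of $W$ at the centre. Interior estimates show that first $r$, and then $r_t$, is $o(1)$ in $W^{2,1}_4$. Together with \eqref{nondeg1}, this yields
\[
cW\le|\nabla_\sigma u|\le CW,\qquad\langle\nabla_\sigma^2u\rangle\le C .
\]

Define the space-time vector field
\[
X=\frac{\tilde q}{|\nabla_\sigma u|^2}\big(\sigma^{-2}u_x,\ \sigma^{-4}u_t\big).
\]
Then $\tilde q=X\cdot\nabla_{x,t}u$ and $|X|\le C/\sigma$, and
\[
|\dv_{x,t}X|\le C\big(|\nabla_\sigma\tilde q|/W+|\tilde q||\nabla_\sigma^2u|/W^2\big).
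\]
By (I), \eqref{qtilde} and $\bar P_t\in L^4$, the mean of the right-hand side over $Z_1$ is at most $Cq^*$. Hence $\|\dv_{x,t}X\|_{L^1(\cA_0)}\le C/\sigma$, by \eqref{sizes1}.

On $G$, the function $\tilde q-X\cdot\nabla_{x,t}y=X\cdot\nabla_{x,t}((1-\vartheta_1)u-\bar Y-z)$ has $L^2$ norm at most $C\sigma^{-1}(1+\|z\|_\cW)$, and \eqref{trivial} handles it. The boundary of $G$ lies in finitely many segments and arcs of parabolas. The functions $X$ and $y$ are continuous and belong to $H^1(\cA_0)$. We use \eqref{chain} with $\nabla_{x,t}$, the Gauss--Green formula on $G$, and the embedding $\cW\subset L^\infty(Q)$. They give
\[
|B_G(y,X\cdot\nabla_{x,t}y;w,\varphi)|\le C\big(\|X\|_{L^\infty(\cA_0)}+\|\dv_{x,t}X\|_{L^1(\cA_0)}\big)\|w\|_\cW\|\varphi\|_\cW .
\]
This proves \eqref{goal} and completes the proof of Proposition \ref{step}.\qed

\section{Proof of Theorem \ref{main}}\label{s:main}

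Since $\|b\|_\infty\le\gamma_*^{-2}+\ell_0^{-2}$, the constant $K$ of Proposition \ref{obs} can be fixed for all $\ell\ge\ell_0$ and $\gamma>\gamma_*$. Let $\beta_0$ be as in Proposition \ref{criterion}, and put
\[
R_0=C_2\big(\|y_0\|_{L^2(\Omega)}+\|\rho y_d\|_2+1\big).
\]

\emph{Step 1. Choice of the oscillating trajectory.} Fix $x_*\in\omega\cap\cO_d$. The closed ball of radius $R_0$ in $\cW$ is compact in $L^2(Q)$. So there is a finite set $\cP\subset C_c^\infty((\Omega\setminus\{x_*\})\times(0,T))$, containing $0$, such that each element of this ball is within $L^2$ distance $\beta_0/(2C_1)$ of $\cP$. Choose $\tau$ and a ball $\omega_0\subset\subset\omega\cap\cO_d$ centred at $x_*$ so small that $\cP\subset C_c^\infty(Q_\tau\setminus\overline{U_*})$.

Let $\mathcal K$ be the set of weak solutions of $\cL z=F$, $z(0)=y_0$, with $\|F\|_2\le R_0$. It is convex and compact in $L^2(Q)$. Fix a smooth function $\vartheta_0(t)$ that vanishes near $0$ and equals $1$ for $t\ge\tau$. Then $\|\vartheta_0z\|_\cW\le R_1$ on $\mathcal K$, for some $R_1$. We now take $(Y,P,h_0,E_1,E_2)$ from Proposition \ref{reference}, with $\eps$ small. None of the previous choices depends on $\eps$.

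\smallskip
\emph{Step 2. The fixed point.} For $z\in\mathcal K$ put $a_z=\int_0^1f'(Y+sz)\,ds$ and $c_z=f'(Y+z)$. Let $p_z\in\cW$ solve
\[
\cL^*p_z+c_zp_z=-\big(c_z-f'(Y)\big)P-E_2,\qquad p_z(T)=0 .
\]
Then $p_z=0$ for $t\ge T-\tau$. Test this equation with the solution of $\cL\varphi+c_z\varphi=p_z$, $\varphi(0)=0$. This gives $\|p_z\|_2^2=-B(Y,P;\vartheta_0z,\varphi)-\iint E_2\varphi$, and \eqref{refB} yields
\begin{equation}\label{pz}
\|p_z\|_2\le C_0(1+R_1)\eps .
\end{equation}
The function $F_z=bp_z-E_1$ vanishes for $t\ge T-\tau$. Hence $\|\rho F_z\|_2\le1$ for all $z\in\mathcal K$, if $\eps$ is small.

Let $\Lambda(z)$ be the set of first components of the solutions $(\hat z,\hat p,\hat h)$ of \eqref{lin}, with $(a,c,F)=(a_z,c_z,F_z)$, that satisfy
\[
\|\cL\hat z\|_2+\|\hat p\|_\cW+\|\hat h\|_2\le R_0 .
\]
It is a convex subset of $\mathcal K$, and it is nonempty by Proposition \ref{linear}. The functions $a_z,c_z,F_z$ depend continuously on $z$ in $L^2(Q)$, and $|a_z|,|c_z|\le L$. Passing to weak limits in \eqref{lin}, we see that $\Lambda$ has a closed graph. The Kakutani--Fan--Glicksberg theorem gives $z\in\Lambda(z)$. Let $\hat p,\hat h$ correspond to this fixed point, and set
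\[
y=Y+z,\qquad q=P+\hat p+p_z,\qquad h=h_0\chi_{U_*}+\hat h .
\]
Adding the equations shows that $(y,q,h)$ solves \eqref{opt}. Moreover $y(T)=0$.

\smallskip
\emph{Step 3. The saddle point.} Choose $p\in\cP$ with $\|\hat p-p\|_2\le\beta_0/(2C_1)$. On the support of $P+p$ we have $y=Y+\vartheta_0z$. Write $q=(P+p)+(\hat p-p+p_z)$. By \eqref{refB}, \eqref{trivial} and \eqref{pz},
\[
|B(y,q;w,\varphi)|\le\Big(\frac{\beta_0}2+(1+C_0C_1)(1+R_1)\eps\Big)\|w\|_\cW\|\varphi\|_\cW .
\]
For small $\eps$ this is \eqref{small}, and Proposition \ref{criterion} finishes the proof.\qed

\section{Proof of Theorem \ref{sharp}}\label{s:sharp}

Since $\gamma<\gamma_*$ and $|w_\psi|\le w_{|\psi|}$, there is $\psi_0$ of constant sign with $\|\chi_dw_{\psi_0}\|_2>\gamma\|\psi_0\|_2$. We choose its sign according to the end of $\R$ at which $f(s)/s\to a_0$. The function $w=w_{\psi_0}$ has the same sign. By dominated convergence, $f(nw)/n\to a_0w$ in $L^2(Q)$.

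Fix $h$ and $v$, and let $y_n$ be the state for $(h,v,n\psi_0)$. The function $e_n=y_n/n-w$ satisfies
\[
\cL e_n+a_ne_n=\frac{h\chi_\omega+v\chi_\cO}n+a_0w-\frac{f(nw)}n,\qquad e_n(0)=\frac{y_0}n,
\]
with $|a_n|\le L$. Hence $e_n\to0$ in $L^2(Q)$, and
\[
n^{-2}J_r(v,n\psi_0;h)\longrightarrow\tfrac12\big(\|\chi_dw\|_2^2-\gamma^2\|\psi_0\|_2^2\big)>0 .
\]
Thus $J_r(v,\cdot\,;h)$ is unbounded above for every $h$ and $v$, and there is no saddle point.\qed

\end{document}
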